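\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\et}{\textit{et al.}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\hit}{\mathrm{hit}}
\newcommand{\miss}{\mathrm{miss}}

\title{A Short Proof of the Closure Theorem for TTL Caches.\\
The Case of MAP Requests and Phase-Type Timers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
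The exact analysis of TTL cache networks rests on a theorem of Berger,
Gland, Singla, and Ciucu: under each of three caching policies, if
requests form a Markov arrival process (MAP) and the timers are
independent and phase-type, then misses form a MAP with explicit
matrices. This paper proves the theorem, with the same matrices, by one
short computation for all three policies. Given the request times, the
probability of a sequence of hits and misses is a matrix product of the
same shape as the density of those times. Multiplying the two gives the
result. The computation also applies to a whole finite acyclic network
of such caches, with instantaneous fetches and independent random
routing, including networks in which streams split and later merge.
\end{abstract}

\section{Introduction}
A Time-to-Live (TTL) cache keeps an object until a timer runs out.
Objects do not compete for space, so each can be studied alone. In a
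network, however, the misses of one cache are the requests of the next,
and an exact analysis needs a class of point processes which survives
the passage through a cache.

Berger~\et~\cite{berger14a,berger14b} showed that Markov arrival
processes (MAPs) are such a class, provided that the timers are
phase-type (PH) and independent of each other and of the requests. Their
main result consists of Theorems~3--5 of~\cite{berger14a}, one for each
of the policies $\Sigma$, $\cR$, and $\min(\Sigma,\cR)$. (Our numbering
and comparisons refer to that version.) The proofs present block matrices
and inspect their transitions, first for $\Sigma$ and then with two
successive modifications. They rely implicitly on the Markov property of
the combined system. The third also uses the closure of PH distributions
under minima, and tracks the order of the resulting states.

We obtain the three theorems from one observation: \textit{a cache does
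not influence its requests, so their times can be frozen}. The timers
then restart at deterministic instants, and the probability of any
sequence of hits and misses is a product of their transition matrices.
The density of the request times is a matrix product too. The
mixed-product rule for Kronecker products merges the two, and the output
matrices appear in the result. No blocks are inspected and no joint
Markov property has to be established beforehand. The policy only
determines which matrices are substituted.

The same multiplication treats a finite acyclic network of these caches
in one step, when fetches are instantaneous and routing choices are
independent. It replaces the node-by-node use of input-output,
superposition, and splitting rules, and it does not need the streams that
merge at a node to be independent.

Section~\ref{sec:related} recalls the policies and earlier work, and
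Section~\ref{sec:roadmap} sets out the definitions and the two elementary
formulas that we use. Section~\ref{sec:single} proves the closure
theorem. Section~\ref{sec:networks} turns to networks, and
Section~\ref{sec:concl} concludes. For completeness, the Appendix derives
the transform identity of~\cite{berger14a} for renewal requests, which
the rest of the paper does not use.

\section{Cache Models and Related Work}\label{sec:related}
Fix an object. A request is a \textit{hit} if the object is in the cache.
Otherwise it is a \textit{miss}, and the object is stored at once. The
policies of~\cite{berger14a} are the following.
\begin{enumerate}
\item \textit{Policy $\Sigma$}: A miss starts a timer, and hits leave it
running.
\item \textit{Policy $\cR$}: A miss starts a timer, and every hit
replaces it with a fresh one.
\item \textit{Policy $\min(\Sigma,\cR)$}: A miss starts two timers, and
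every hit replaces only the second.
\end{enumerate}
In all cases the object is evicted as soon as a running timer expires.

For renewal requests, Jung~\et~\cite{jung03} analyzed a single $\Sigma$
cache with a deterministic timer, and Fofack~\et~\cite{fofack12} analyzed
lines of $\cR$ caches. Che~\et~\cite{che02} used timers to approximate
LRU. Gast and Van Houdt~\cite{gast17} developed such approximations for
variants of LRU under MAP requests, and Wang~\et~\cite{wang26} for
CLOCK-like policies under PH renewal requests.

The closest work is that of Berger~\et~\cite{berger14a,berger14b}, to
whom the statement of Theorem~\ref{thm:main}, its state space, and its
matrices are due. Elsayed and Rizk~\cite{elsayed22} extended the
construction to trees with random fetch delays, by forming Kronecker sums
and then editing states and transitions. Elsayed~\et~\cite{elsayed24}
used that model to optimize timers. We do not consider delays.

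Our tools are classical. Marked MAPs are studied by He and
Neuts~\cite{he98}. Describing a point process by a matrix-product density
is the viewpoint of Asmussen and Bladt~\cite{asmussen99}. Multiplying two
such products by a Kronecker product is the standard proof of
Sch\"utzenberger's theorem that rational series are closed under the
Hadamard product~\cite{schutzenberger62}. Generators with a Kronecker sum
for local moves and Kronecker products for synchronized moves are those
of Plateau's stochastic automata networks~\cite{plateau85}; see also
Buchholz and Telek~\cite{buchholz13}. What we add is the derivation of
the cache theorem from these ideas.

\section{Roadmap}\label{sec:roadmap}
Probability vectors are rows, and $\one$ is a column of ones. A
\textit{subintensity} is a square matrix with nonnegative off-diagonal
entries and nonpositive row sums. It generates a Markov chain with
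killing, and it is nonsingular exactly when killing has positive
probability from every state. In that case killing is certain.

\begin{definition}[PH Timer]
A timer with distribution $(\bS,\pi)$ is a Markov chain with initial
probability vector $\pi$ and nonsingular subintensity $\bS$. Its states
are called \textit{phases}, and it \textit{expires} when killed.
\end{definition}

\begin{definition}[Marked MAP]
A marked MAP is given by a subintensity $\bD_0$ and finitely many
nonnegative matrices $\bD_c$ with $(\bD_0+\sum_c\bD_c)\one=\zero$. Its
background chain $J$ moves from $i$ to $j\neq i$ silently at rate
$(\bD_0)_{ij}$, and from $i$ to any $j$ with an arrival of mark $c$ at
rate $(\bD_c)_{ij}$. With a single mark it is a MAP $(\bD_0,\bD_1)$. We
call it \textit{proper} if $\bD_0$ is nonsingular, as is required
in~\cite{berger14a}.
\end{definition}

Deleting the arrivals of mark $c$ makes their transitions silent, that
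is, it adds $\bD_c$ to $\bD_0$. We call this \textit{hiding} the mark.

Both formulas that we need concern one expression. Given times
$0=t_0<t_1<\dots<t_k<t_{k+1}=t$, with gaps $x_l:=t_l-t_{l-1}$, put
\[
W(\bA;\bB_1,\dots,\bB_k):=
e^{\bA x_1}\bB_1\cdots e^{\bA x_k}\bB_k\,e^{\bA x_{k+1}}~.
\]

\subsection{The Density of a MAP}
Start a marked MAP from $J(0)=i$. The event that the arrivals in $(0,t]$
occur exactly at $t_1,\dots,t_k$, with marks $c_1,\dots,c_k$, and that
$J(t)=j$, has density
\begin{equation}\label{eq:density}
W(\bD_0;\bD_{c_1},\dots,\bD_{c_k})_{ij}
\end{equation}
in $(t_1,\dots,t_k)$; for $k=0$ this is a probability. Indeed,
$e^{\bD_0x}$ is the transition matrix of $J$ killed at the first arrival,
and $\bD_c$ holds the arrival rates. As $t$, $k$, and the marks vary,
these densities determine the law of the marked arrivals.

\subsection{The Product Rule}
The Kronecker product and sum are defined by
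$(\bA\otimes\bA')_{(a,i),(a',j)}:=\bA_{aa'}\bA'_{ij}$ and
$\bA\oplus\bA':=\bA\otimes\bI+\bI\otimes\bA'$. Comparing entries gives
$(\bA\otimes\bA')(\bB\otimes\bB')=\bA\bB\otimes\bA'\bB'$. In particular
the two summands of $\bA\oplus\bA'$ commute, so
$e^{(\bA\oplus\bA')x}=e^{\bA x}\otimes e^{\bA'x}$. Hence, factor by
factor,
\begin{equation}\label{eq:product}
W(\bA;\bB_1,\dots,\bB_k)\otimes W(\bA';\bB'_1,\dots,\bB'_k)
=W(\bA\oplus\bA';\bB_1\otimes\bB'_1,\dots,\bB_k\otimes\bB'_k)~.
\end{equation}
We will take the first factor to describe the cache and the second its
requests.

\section{Single Caches}\label{sec:single}

\subsection{A Simple Example}
Let requests be Poisson with rate $\lambda$ and timers exponential with
rate $\mu$. On the two states `absent' and `present', put
\[
\bP=\begin{pmatrix}0&0\\ \mu&-\mu\end{pmatrix},\qquad
\bK_\hit=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad
\bK_\miss=\begin{pmatrix}0&1\\0&0\end{pmatrix}.
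\]
With the request times fixed, the probabilities of outcomes
$b_1,\dots,b_k\in\{\hit,\miss\}$ are given by
$W(\bP;\bK_{b_1},\dots,\bK_{b_k})$. Multiplying by the density
$\lambda^ke^{-\lambda t}$ of the times yields
$W(\bP-\lambda\bI;\lambda\bK_{b_1},\dots,\lambda\bK_{b_k})$, which has the
form~(\ref{eq:density}). After hiding the hits, the misses form the MAP
$(\bP-\lambda\bI+\lambda\bK_\hit,\ \lambda\bK_\miss)$. In general, the
scalar density becomes a matrix.

\subsection{General Result}
Let the $\Sigma$ timer have distribution $(\bS^\Sigma,\pi^\Sigma)$ with
$m$ phases, and the $\cR$ timer $(\bS^\cR,\pi^\cR)$ with $q$ phases. The
table lists, for each policy, the motion $\bS$ of the phases between
requests, their distribution $\pi$ after a miss, and their transition
matrix $\bR$ at a hit. The matrix $\bI$ keeps a phase, and $\one\pi^\cR$
redraws it.
\[
\renewcommand{\arraystretch}{1.3}
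\begin{array}{|l|c|c|c|}
\hline
\text{Policy}&\bS&\pi&\bR\\ \hline
\Sigma&\bS^\Sigma&\pi^\Sigma&\bI_m\\
\cR&\bS^\cR&\pi^\cR&\one\pi^\cR\\
\min(\Sigma,\cR)&\bS^\Sigma\oplus\bS^\cR&\pi^\Sigma\otimes\pi^\cR&
\bI_m\otimes(\one\pi^\cR)\\ \hline
\end{array}
\]
The cache state $Y(t)$ is $0$ if the object is absent, and otherwise the
current phase or pair of phases. Listing state $0$ first, put
\begin{equation}\label{eq:cache}
\bP:=\begin{pmatrix}0&\zero\\-\bS\one&\bS\end{pmatrix},\qquad
\bK_\hit:=\begin{pmatrix}0&\zero\\ \zero&\bR\end{pmatrix},\qquad
\bK_\miss:=\begin{pmatrix}0&\pi\\ \zero&\zero\end{pmatrix}.
\end{equation}

\begin{theorem}[MAP-PH Caches, Berger~\et~\cite{berger14a}]\label{thm:main}
Let a proper MAP $(\bD_0,\bD_1)$ feed a $\Sigma$, $\cR$, or
$\min(\Sigma,\cR)$ cache. Suppose that the timers have the PH
distributions above and are independent of each other and of the input.
Then the misses form the proper MAP
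\begin{equation}\label{eq:output}
\bD_0'=(\bP\oplus\bD_0)+\bK_\hit\otimes\bD_1~,\qquad
\bD_1'=\bK_\miss\otimes\bD_1~,
\end{equation}
started from $(Y(0),J(0))$.
\end{theorem}

\begin{proof}
\textit{Freeze.} Fix $Y(0)=a$ and $J(0)=i$, and condition on the whole
input. Give every request its own fresh timers, to be adopted or ignored
as the policy prescribes. These are independent Markov chains with
deterministic starting times, and almost surely none jumps at a request
time. So, whatever its past, $Y$ crosses a gap of length $x$ with
transition matrix $e^{\bP x}$: surviving phases move by $e^{\bS x}$,
which for two timers is $e^{\bS^\Sigma x}\otimes e^{\bS^\cR x}$, and the
remaining mass goes to $0$ and stays there. At a request, $\bK_b$ gives
the probabilities of outcome $b$ together with the new state. Thus the
outcomes $b_1,\dots,b_k$ and the final state $Y(t)=a'$ have conditional
probability $W(\bP;\bK_{b_1},\dots,\bK_{b_k})_{aa'}$.

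\textit{Multiply.} By Eqs.~(\ref{eq:density}) and~(\ref{eq:product}), the
joint density of the request times, their outcomes, and
$(Y(t),J(t))=(a',j)$ is
\begin{multline*}
W(\bP;\bK_{b_1},\dots,\bK_{b_k})_{aa'}\;W(\bD_0;\bD_1,\dots,\bD_1)_{ij}\\
=W(\bP\oplus\bD_0;\bK_{b_1}\otimes\bD_1,\dots,\bK_{b_k}\otimes\bD_1)_{(a,i),(a',j)}~.
\end{multline*}
The matrices $\bP\oplus\bD_0$, $\bK_\hit\otimes\bD_1$, and
$\bK_\miss\otimes\bD_1$ define a marked MAP: they have the required
signs, and their sum has zero row sums since $\bP\one=\zero$ and
$(\bK_\hit+\bK_\miss)\one=\one$. By Eq.~(\ref{eq:density}), it has the
law of the requests marked by their outcomes.

\textit{Hide.} Hiding the hits gives Eq.~(\ref{eq:output}). Finally, from
any state the time of the first request is almost surely finite and has
unbounded support, while the timers are finite and independent of it. That
request is therefore a miss with positive probability, so $\bD_0'$ is
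nonsingular.
\end{proof}

These are exactly the matrices of Theorems~3--5 in~\cite{berger14a}. The
only nonzero block row of $\bD_1'$ is
$(\zero,\pi_1\bD_1,\pi_2\bD_1,\dots)$. The nonzero corner
$\bR\otimes\bD_1$ of the second term of $\bD_0'$ is, for the three
policies respectively,
\[
\operatorname{diag}(\bD_1,\dots,\bD_1)~,\qquad
\mathbf{\Omega}:=(\one\pi^\cR)\otimes\bD_1~,\qquad
\operatorname{diag}(\mathbf{\Omega},\dots,\mathbf{\Omega})~.
\]
An input with $n$ states gives $n(m+1)$, $n(q+1)$, and $n(mq+1)$ output
states.

\section{Feedforward Cache Networks}\label{sec:networks}
Consider a finite directed acyclic graph of caches. Each node $v$ has one
of the three policies with PH timers, and hence matrices $\bP^v$,
$\bK^v_\hit$, $\bK^v_\miss$ as in Eq.~(\ref{eq:cache}). A miss at $v$ is
forwarded to a successor $w$ with probability $p_{vw}$, and to the origin
server with the remaining probability $p_{v0}$. Forwarding and fetching
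take no time, and every cache that missed stores the object. External
requests form a marked MAP $(\bD_0,(\bD_v)_v)$, the mark being the node
of entry. The external input, the timers, and the routing choices are
mutually independent.

Independent MAP sources are a special case. For two of them, write both
densities on the merged arrival times, inserting $\bI$ at the arrivals of
the other source. Eq.~(\ref{eq:product}) then yields the marked MAP with
matrices $\bD_0^1\oplus\bD_0^2$, $\bD_1^1\otimes\bI$, and
$\bI\otimes\bD_1^2$. More sources are handled in the same way.

\subsection{A Simple Network}
Superposing MAPs by a Kronecker sum presupposes that they are
independent, which can fail when paths split and merge. Let a cache $C_1$
with Poisson requests split its misses evenly between $C_2$ and $C_3$,
both of which forward to $C_4$. Take exponential timers and the
stationary regime. Two requests at $C_4$ in a window of length $h$ need
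two requests at $C_1$ with an expiry between them, which has probability
$O(h^3)$ as $h\to0$. If the outputs of $C_2$ and $C_3$ were independent,
each would supply one request with probability of order $h$, giving order
$h^2$. The Kronecker sum of these two outputs is therefore not the input
of $C_4$. We avoid the issue by freezing only the external requests.

\subsection{General Result}
The \textit{route} $r$ of a request consists of the path
$v_1,\dots,v_\ell$ that it visits and its outcome at $v_\ell$. All
earlier outcomes are misses. Write $v(r):=v_1$. Let $p_r$ be
$p_{v_1v_2}\cdots p_{v_{\ell-1}v_\ell}$, multiplied by $p_{v_\ell0}$ if
the last outcome is a miss. Let $\bK_r^v$ be $\bK^v_\hit$, $\bK^v_\miss$,
or $\bI$, according as $r$ hits at, misses at, or avoids $v$. With the
nodes in a fixed order, put
\[
\bP:=\bigoplus_v\bP^v~,\qquad \bK_r:=p_r\bigotimes_v\bK_r^v~.
\]

\begin{theorem}[Feedforward Networks]\label{thm:network}
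In the network above, the external requests marked by their routes form
the marked MAP
\[
\bD_0'=\bP\oplus\bD_0~,\qquad \bD_r'=\bK_r\otimes\bD_{v(r)}~.
\]
In particular, the requests, hits, and misses at each node, and the
requests on each link, form MAPs (not necessarily proper).
\end{theorem}

\begin{proof}
Give every external request fresh timers and a fresh routing choice at
every node, and condition on the external input. Let $Y$ be the vector of
cache states. During a gap the caches evolve independently, so $Y$ moves
by $\bigotimes_ve^{\bP^vx}=e^{\bP x}$. A request meets each cache at most
once. Hence a request that enters at $v(r)$ in state $a$ takes route $r$
and leaves state $a'$ with probability $(\bK_r)_{aa'}$. In particular
$\sum_{r:\,v(r)=v}\bK_r$ is stochastic for every $v$, so the stated
matrices define a marked MAP. The joint densities of times, routes, and
final states are the entries of
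\[
W(\bP;\bK_{r_1},\dots,\bK_{r_k})\otimes
W(\bD_0;\bD_{v(r_1)},\dots,\bD_{v(r_k)})
=W(\bD_0';\bD'_{r_1},\dots,\bD'_{r_k})~,
\]
which proves the first claim. Each stream in the second claim consists of
the requests whose route lies in a fixed set. Hide the other routes and
add up the matrices of those that remain.
\end{proof}

\subsection{Cache Metrics}
The \textit{occupancy} of a node is the long-run fraction of time during
which it holds the object.

\begin{corollary}[Rates and Occupancies]
In Theorem~\ref{thm:network}, suppose that $\bD_0+\sum_v\bD_v$ is
irreducible. Then $\bD_0'+\sum_r\bD_r'$ has a unique stationary
probability vector $\eta$. Almost surely, route $r$ is taken at long-run
rate $\eta\bD_r'\one$, and the occupancy of $v$ is the $\eta$-mass of the
states with $Y_v\neq0$.
\end{corollary}

\begin{proof}
To record $(Y,J)$ at finitely many further times, cut the gaps at those
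times and insert in both factors $W$ the diagonal $0$--$1$ matrices that
select the recorded states. Eq.~(\ref{eq:product}) still applies, so
$(Y,J)$ has the law of the background chain in
Theorem~\ref{thm:network}. From any state, $J$ can reach a fixed state
$j$ and stay there, with no request, until all caches are empty. The
chain thus has a single closed class, and the ergodic theorem for finite
Markov chains gives the claims.
\end{proof}

At a node with positive request rate, the miss probability is then the
total rate of the routes that miss there, divided by the total rate of
those that visit it.

\section{Conclusion}\label{sec:concl}
For MAP requests and independent PH timers, the closure theorem follows
from multiplying a conditional probability by a density. One identity
covers the three policies, and also finite acyclic networks with
instantaneous fetches and independent routing. The simplification
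concerns the proof only: the number of states still grows exponentially
with the number of caches.

\appendix
\section{The Laplace Transform of a Stopped Sum}
Under renewal requests, the time between two misses is a stopped sum,
whose transform is given by Theorem~1 of~\cite{berger14a}. That result is
a case of Wald's likelihood ratio identity (see
Asmussen~\cite{asmussen03}). We recall the classical direct argument,
which needs no optional stopping.

Let $(X_k)$ and $(T_k)$ be independent iid sequences of inter-request
times and timers, and put $S_k:=X_1+\dots+X_k$. Fix a real $\omega$ with
$\phi:=\mathbb{E}[e^{-\omega X_1}]<\infty$. Let $\tilde{\mathbb{P}}$ be
the product measure under which each $X_k$ has law
$\phi^{-1}e^{-\omega x}\,\mathbb{P}(X_1\in dx)$ and each $T_k$ keeps its
law.

\begin{proposition}[Stopped Sums]
If $\tau$ is a $\mathbb{P}$-almost surely finite stopping time of the
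pairs $(X_k,T_k)$, then
$\mathbb{E}[e^{-\omega S_\tau}]
=\tilde{\mathbb{E}}[\phi^\tau1_{\{\tau<\infty\}}]$.
\end{proposition}

\begin{proof}
The event $\{\tau=k\}$ depends on the first $k$ pairs, on which
$\tilde{\mathbb{P}}$ has density $\phi^{-k}e^{-\omega S_k}$ with respect
to $\mathbb{P}$. Hence
$\mathbb{E}[e^{-\omega S_k}1_{\{\tau=k\}}]
=\phi^k\,\tilde{\mathbb{P}}(\tau=k)$. Sum over $k$.
\end{proof}

For $\omega>0$ and positive inter-request times we have $\phi<1$, and the
indicator can be dropped by reading $\phi^\infty$ as $0$.

\end{document}
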